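\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\newcommand{\LTLf}{\ensuremath{\text{LTL}_f}\xspace}
\newcommand{\PLTL}{\ensuremath{\text{PLTL}_f}\xspace}
\newcommand{\ET}{\textsc{ExpTime}\xspace}
\newcommand{\prob}[1]{{\circledcirc}_{#1}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\all}{{\bullet}}
\newcommand{\U}{\mathbin{U}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\pr}{\mathsf{pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Satisfiability in the Probabilistic Temporal Logic \PLTL:\\
A Short Proof of \ET-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

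\begin{document}
\maketitle

\begin{abstract}
The logic \PLTL of Maggi, Montali, and Pe\~naloza describes uncertain
terminating processes by means of finite probabilistic trees. Its original
decision procedure uses a tree automaton that can have doubly exponentially
many transitions. We give a short direct proof that satisfiability, with
rational thresholds written in binary, is \ET-complete, however many
probabilistic subformulas occur. For the upper bound, we build models from the
leaves up and give each new node \emph{all} the children it may have, so that
one system of linear inequalities replaces the search for a transition. For the
lower bound, we describe an alternating machine by a single until formula.
We also repair the original automata-theoretic characterisation.
\end{abstract}

\section{Introduction}

Linear temporal logic over finite traces, or \LTLf \citep{DV13}, is a standard
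language for processes that run for an unbounded time but eventually stop.
To describe such processes under uncertainty, \citet{MMP20} introduced \PLTL.
Its models are finite trees of possible evolutions, and a new constructor
bounds the probability that a formula holds one step later.

Their central result concerns satisfiability.%
\footnote{Theorem numbers and comments refer to the full version,
arXiv:1903.04940. There is a later journal version \citep{MMP25}, whose proofs
we have not examined.}
They reduce the problem to the emptiness of a tree automaton (Theorem~5),
derive upper bounds (Theorem~6), and show \ET-hardness (Theorem~7). For a
formula with $n$ subformulas, $m$ of them probabilistic, the automaton has
$2^{O(n)}$ states and rank up to $2^m$. This yields exponential space in
general, and exponential time for fixed $m$. The argument lists the admissible
families of successors of each state, and prunes models to fit these families.

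More general methods are available. Satisfiability in the probabilistic
$\mu$-calculus is in \ET \citep{CKP11,HS24}, and so is satisfiability in a
fixpoint logic with counting constraints over finite trees \citep{SSMH04}.
An \ET bound for \PLTL is therefore to be expected. However, the proofs for the
$\mu$-calculus use determinisation of automata on infinite words and parity
games, and those for counting use Presburger tree automata. The lighter method
of \citet{KPS22} combines type elimination \citep{Pra79} with a one-step
arithmetic test, but treats neither until formulas nor finite trees.

Our contribution is a direct proof that needs none of this machinery. Its main
observation is that the successors of a node need not be chosen. An extra child
of probability zero is harmless, as long as it satisfies what is required of all
children. We may thus attach every such child at once, and leave the
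probabilities to one linear system. There are no consistency conditions on
states, no families of successors, and no pruning. The lower bound is also
direct: it starts from alternating machines, in place of the intersection
problem for tree automata. Finally, the automaton printed by \citet{MMP20}
misses some satisfiable formulas (Appendix~B), so their Theorem~5 needs a
correction. A corrected version follows from our proof in a few lines.

The ingredients are known. Computing types bottom-up, and representing them by
their atomic and modal formulas only, is done by \citet{PSV06} for modal logic
and by \citet{GLS07} for a fixpoint logic on finite trees. Linear systems with
one unknown per type appear in \citet{FHM90} and in \citet{MMP20}. Testing a
type against the whole current set of types is as in \citet{KPS22}, the work
closest to our upper bound. The reduction adapts that of \citet{FL79}.

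\section{Preliminaries}

We fix some terminology and state the two classical results that we use.

\smallskip\noindent\textbf{Trees.}
All trees are finite, rooted, and ordered. A \emph{tree automaton} has finitely
many states, some initial and some final, and finitely many transitions
$(s,r_1,\ldots,r_k)$ with $k\ge1$. A \emph{run} labels a tree with states so
that leaves are final and each inner node forms a transition with its children.
The automaton is \emph{non-empty} if some run has an initial state at the root.
Automata are needed only for Corollary~\ref{cor:aut}.

\smallskip\noindent\textbf{Linear Inequalities.}
Whether a system of non-strict linear inequalities with rational coefficients
has a real solution is decidable in time polynomial in its binary size
\citep{Kha79}. This result only improves our exponent: Appendix~A also proves
membership in \ET without it.

\smallskip\noindent\textbf{Alternating Machines.}
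We use one-tape alternating Turing machines in the usual normal form. Each
state is existential, universal, or accepting, and two transition functions
give each configuration $C$ two successors $C^0,C^1$, possibly equal.
Rejection is modelled by looping. The \emph{winning} configurations form the
least set that contains $C$ whenever its state is accepting, or is existential
and some $C^e$ is winning, or is universal and both are winning. An input is
accepted if its initial configuration is winning. Every language in \ET is
accepted by such a machine working in polynomial space \citep{CKS81}.

\section{The Logic \PLTL and Its Satisfiability Problem}

Formulas are given by the grammar
\[
\psi ::= a \mid \neg\psi \mid \psi\land\psi \mid \nxt\psi \mid \psi\U\psi
 \mid \prob{\bowtie p}\psi ,
\]
where $a$ is a variable, ${\bowtie}\in\{\le,\ge,<,>\}$, and the threshold
$p\in[0,1]$ is a rational written in binary. An \emph{interpretation} is a tree
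with a valuation at each node and a probability $P(v)\in[0,1]$ at each non-root
node $v$, such that the probabilities of the children of any inner node add up
to~$1$. As in \citet{MMP20}, probability $0$ is allowed. Variables and Boolean
connectives are evaluated as usual, and at a node $w$:
\begin{itemize}
\item $w\models\nxt\psi$ iff $w$ has a child and all its children satisfy $\psi$;
\item $w\models\psi\U\chi$ iff either $w\models\chi$, or $w\models\psi$ and all
 children of $w$ satisfy $\psi\U\chi$;
\item $w\models\prob{\bowtie p}\psi$ iff the total probability of the children
 of $w$ that satisfy $\psi$ is $\bowtie p$.
\end{itemize}
A formula is \emph{satisfiable} if it holds at the root of some interpretation.
Note that truth at $w$ depends only on the subtree rooted at $w$.

The clause for $\U$ is the one stated by \citet{MMP20}. Their proofs use a
\emph{strong} reading, in which the second alternative also requires $w$ to have
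a child. All our results hold for both readings.

Fix a formula $\phi$ of length $|\phi|$ with $n$ distinct subformulas, $m$ of
them probabilistic. Let $\sub(\phi)$ consist of these subformulas and the false
constant $\bot$. We write $\all\psi$ for the auxiliary formula ``all children
satisfy $\psi$''. Thus $\all\bot$ holds exactly at leaves.

\begin{definition}
The \emph{basic formulas} are the variables of $\phi$, its probabilistic
subformulas, and the formulas $\all\psi$ with $\psi\in\sub(\phi)$.
A \emph{profile} is any set of basic formulas. The profile $\pr(w)$ of a node is
the set of basic formulas true at $w$. A profile is \emph{realised} if it is the
profile of the root of some interpretation.
\end{definition}

There are $N\le 2^{2n+1}$ profiles. Each profile $s$ gives a truth value to every
formula in $\sub(\phi)$. For a variable or a probabilistic formula $\beta$, put
$s\Vdash\beta$ iff $\beta\in s$. Treat $\bot$, $\neg$, and $\land$ as usual, and put
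\begin{align*}
s\Vdash\nxt\psi &\quad\text{iff}\quad \all\bot\notin s\text{ and }\all\psi\in s,\\
s\Vdash\psi\U\chi &\quad\text{iff}\quad \text{either } s\Vdash\chi,\text{ or }
 s\Vdash\psi\text{ and }\all(\psi\U\chi)\in s .
\end{align*}
For the strong reading, add $\all\bot\notin s$ to the last alternative. These are
the semantic clauses, with each statement about children looked up in $s$. Hence,
by induction on $\psi\in\sub(\phi)$, every node $w$ satisfies
\begin{equation}\label{eq:truth}
w\models\psi \quad\text{iff}\quad \pr(w)\Vdash\psi .
\end{equation}

It remains to find the realised profiles. We test whether a node with profile $s$
can be placed above children with profiles from a set $R$, using every member of
$R$ that $s$ permits.

\begin{definition}\label{def:support}
For a profile $s$ and a set $R$ of profiles, let
\[
R_s:=\{r\in R\mid r\Vdash\psi\text{ for all }\all\psi\in s\}.
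\]
We say that $R$ \emph{supports} $s$ if
\begin{itemize}
\item[(S1)] for each basic formula $\all\psi\notin s$, some $r\in R_s$ has
 $r\nVdash\psi$; and
\item[(S2)] there are reals $x_r\ge0$ for $r\in R_s$, adding up to $1$ unless
 $R_s=\emptyset$, such that for each basic formula $\prob{\bowtie p}\psi$,
 \[
 \prob{\bowtie p}\psi\in s \quad\text{iff}\quad
 \sum_{r\in R_s,\ r\Vdash\psi}x_r\bowtie p .
 \]
\end{itemize}
\end{definition}

\begin{example}
Let $\phi=\prob{\ge1}a\land\neg\nxt a$. The empty set supports the two profiles
of leaves: $r_0=\{\all\psi\mid\psi\in\sub(\phi)\}$ and $r_1=r_0\cup\{a\}$. Take
$R=\{r_0,r_1\}$ and $s=\{\prob{\ge1}a,\ \all\neg\nxt a\}$. Then $s\Vdash\phi$ and
$R_s=R$. The profile $r_0$ witnesses every instance of (S1), and (S2) holds with
$x_{r_0}=0$ and $x_{r_1}=1$. This describes a model with two leaves, where the
leaf of probability $0$ refutes $\nxt a$.
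\end{example}

The whole correctness argument is contained in two facts about a single node.

\begin{restatable}{proposition}{onestep}\label{prop:step}
Let $R$ be a set of profiles.
\begin{itemize}
\item[(i)] If $R$ supports $s$ and all members of $R$ are realised, then $s$ is
 realised.
\item[(ii)] If $R$ contains the profiles of all children of a node $w$, then $R$
 supports $\pr(w)$.
\end{itemize}
\end{restatable}

The decision procedure is now the following.
\begin{quote}
Start with $R=\emptyset$. While $R$ supports some profile $s\notin R$, add $s$ to
$R$. At the end, accept iff $s\Vdash\phi$ for some $s\in R$.
\end{quote}

\begin{restatable}{theorem}{upperbound}\label{thm:upper}
The procedure computes the set of realised profiles, and decides whether $\phi$
is satisfiable, in time $2^{O(n)}\cdot|\phi|^{O(1)}$.
\end{restatable}

This bound limits the space as well, and it holds for every $m$. It thus implies
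both bounds in Theorem~6 of \citet{MMP20}. Reading support as a transition
relation gives the corrected form of their Theorem~5.

\begin{restatable}{corollary}{automaton}\label{cor:aut}
Let $\mathcal A'_\phi$ be the tree automaton whose states are the profiles, where
$s$ is initial iff $s\Vdash\phi$, final iff $\emptyset$ supports $s$, and
$(s,r_1,\ldots,r_k)$ is a transition iff the $r_i$ are distinct and
$\{r_1,\ldots,r_k\}$ supports $s$. Then $\phi$ is satisfiable iff
$\mathcal A'_\phi$ is non-empty.
\end{restatable}

\section{Hardness with a Single Until}

Fix an alternating machine working in polynomial space, and an input $u$. Let
$\ell\ge\max(3,|u|)$ be a polynomial bound on the space used. We close the tape
into a cycle of $\ell$ cells, which does not affect the computation on $u$.
A configuration is a word $C=(C_i)_{i\in\mathbb Z_\ell}$ over a fixed alphabet
$\Gamma$. The scanned cell holds a pair $(q,b)$ of a state and a tape symbol, and
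the other cells hold tape symbols. Since moves are local, there are functions
$f_0,f_1:\Gamma^3\to\Gamma$ with $(C^e)_i=f_e(C_{i-1},C_i,C_{i+1})$.

We use variables $y_{i,\alpha}$ for ``cell $i$ holds $\alpha$'', and a variable $d$
whose value $e\in\{0,1\}$ tells which move led to the current node. Let
$\mathsf{live}$ be the disjunction of all $y_{i,(q,b)}$ with $q$ not accepting, and
$\mathsf{univ}$ the disjunction of those with $q$ universal. Define
\begin{align*}
[C] &:= \bigwedge_{i} y_{i,C_i},
 \qquad\qquad \mathsf{both} := \prob{\ge1/2}d\land\prob{\ge1/2}\neg d,\\
\mathsf{move} &:= \bigwedge_{i,\alpha,\beta,\gamma}\Bigl(
 y_{i-1,\alpha}\land y_{i,\beta}\land y_{i+1,\gamma}\to
 \nxt\bigl((\neg d\to y_{i,f_0(\alpha,\beta,\gamma)})\land
           (d\to y_{i,f_1(\alpha,\beta,\gamma)})\bigr)\Bigr),\\
\theta &:= \bigl(\mathsf{move}\land(\mathsf{univ}\to\mathsf{both})\bigr)
 \U\neg\mathsf{live}.
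\end{align*}
If $C_{\mathrm{in}}$ is the initial configuration on $u$, then
$[C_{\mathrm{in}}]\land\theta$ is satisfiable exactly when $u$ is accepted.
We need not say that a cell holds only one symbol, because extra symbols only
create extra obligations. Termination comes from the finiteness of the tree.

\begin{restatable}{theorem}{lowerbound}\label{thm:lower}
Satisfiability in \PLTL is \ET-complete. It is \ET-hard already for formulas with
one occurrence of $\U$ and two probabilistic subformulas.
\end{restatable}

\section{Conclusions}

The realised profiles of a \PLTL formula are the closure of the empty set under a
one-step test. Since a node can take all the children it permits, this test needs
only one linear system. Together with a direct encoding of alternating machines,
this shows that satisfiability with rational thresholds is \ET-complete under
either reading of until. We have not revisited the results of \citet{MMP20} on
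most likely traces or on the fragment $\text{PLTL}_f^0$.

\appendix
\section{Appendix A: Proofs}

\onestep*
\begin{proof}
We use \eqref{eq:truth} at the children throughout.

(i) Create a root whose true variables are those in $s$. For each $r\in R_s$,
attach to it an interpretation realising $r$, with the probability $x_r$ from
(S2). The result is an interpretation. Its root agrees with $s$ on the variables
by construction, and on the probabilistic formulas by (S2). It satisfies each
$\all\psi\in s$ by the definition of $R_s$, and falsifies each basic
$\all\psi\notin s$ by (S1). So its profile is $s$.

(ii) Let $s=\pr(w)$. Every child satisfies all $\psi$ with $\all\psi\in s$, so its
profile lies in $R_s$. For a basic $\all\psi\notin s$, some child falsifies $\psi$,
which gives (S1). For (S2), let $x_r$ be the total probability of the children
with profile $r$, which is $0$ if there are none. The sums in (S2) are then those
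in the semantics at $w$. If $w$ has a child, the $x_r$ add up to $1$. Otherwise
$\all\bot\in s$, and so $R_s=\emptyset$.
\end{proof}

\upperbound*
\begin{proof}
By Proposition~\ref{prop:step}(i), only realised profiles are added. The final
set $R$ contains every profile that it supports. By
Proposition~\ref{prop:step}(ii) and induction on height, it therefore contains the
profile of every node of every interpretation. Thus $R$ is the set of realised
profiles, and the answer is correct by \eqref{eq:truth}.

The procedure makes at most $N(N+1)$ support tests. Computing $R_s$ and checking
(S1) are direct evaluations, and so is (S2) when $R_s=\emptyset$. Otherwise
$\sum_r x_r=1$, and each equivalence in (S2) can be written as
\[
\sum_{r\in R_s}(c_r-p)\,x_r \bowtie' 0 .
\]
Here $c_r$ is $1$ if $r\Vdash\psi$ and $0$ if not, and $\bowtie'$ is $\bowtie$ if
$\prob{\bowtie p}\psi\in s$ and the complementary relation if not. Replace
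``$>0$'' by ``$\ge1$'', ``$<0$'' by ``$\le-1$'', and $\sum_r x_r=1$ by
$\sum_r x_r\ge1$. Solvability is unchanged: a large multiple of an old solution
solves the new system, and a new solution divided by its sum solves the old one.
We are left with $m+1$ non-strict inequalities in at most $N$ non-negative
unknowns, with coefficients of $O(|\phi|)$ bits. By \citet{Kha79}, each test takes
time $(N|\phi|)^{O(1)}$. Since $N\le2^{2n+1}$, the bound follows.
\end{proof}

For membership in \ET, Gaussian elimination can replace Khachiyan's theorem, by
Carath\'eodory's classical argument. With slack variables, the system becomes
$Az=b$, $z\ge0$, where $A$ has $m+1$ rows. A solution with the fewest non-zero
entries uses linearly independent columns, since otherwise we could move along a
dependency until a further entry vanishes. It thus suffices to solve the equations
on each independent set of at most $m+1$ columns and to check the signs. The total
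time is then $2^{O(n(m+1))}|\phi|^{O(1)}$.

\automaton*
\begin{proof}
[$\Leftarrow$] Applying Proposition~\ref{prop:step}(i) from the leaves up shows that
every state in a run is realised. By \eqref{eq:truth}, a realised initial state
gives a model of $\phi$.

[$\Rightarrow$] Each profile added by the procedure is final or has a transition to
the profiles added before it. By induction, it labels the root of a run. If $\phi$
is satisfiable, one of these profiles is initial by Theorem~\ref{thm:upper}.
\end{proof}

\lowerbound*
\begin{proof}
Membership is Theorem~\ref{thm:upper}. The formula $[C_{\mathrm{in}}]\land\theta$ has
the stated form and is computable from $u$ in polynomial time. So it suffices to
show that a configuration $C$ is winning iff $[C]\land\theta$ is satisfiable.

[$\Rightarrow$] A winning $C$ is the root of a finite tree of configurations in which
the leaves have accepting states, each existential configuration $D$ has one child
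$D^e$, and each universal one has the two children $D^0,D^1$. At a node labelled
$D$, make $y_{i,\alpha}$ true iff $\alpha=D_i$, and make $d$ true iff the node was
reached by move $1$. Give siblings equal probabilities. Then the leaves satisfy
$\neg\mathsf{live}$, and the inner nodes satisfy
$\mathsf{move}\land(\mathsf{univ}\to\mathsf{both})$. From the leaves up, all nodes
satisfy $\theta$ under either reading. The root also satisfies $[C]$.

[$\Leftarrow$] We show by induction on the height of $w$ that, for every
configuration $C$, if $w\models[C]\land\theta$ then $C$ is winning. This is clear if
the state of $C$ is accepting. Otherwise $w\models\mathsf{live}$. Under either
reading, $w$ then satisfies $\mathsf{move}$ and $\mathsf{univ}\to\mathsf{both}$, and
all its children satisfy $\theta$. By $[C]$ and $\mathsf{move}$, the node $w$ has a
child, and each child satisfies $[C^e]$, where $e$ is its value of $d$. By
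induction, $C^e$ is winning for every value $e$ that occurs among the children.
At least one value occurs, which settles the existential case. In the universal
case $w\models\mathsf{univ}$, hence $w\models\mathsf{both}$, and both values occur.
\end{proof}

\section{Appendix B: Example}

We show why Corollary~\ref{cor:aut} cannot use the automaton $\mathcal A_\phi$ of
\citet[Definition~4]{MMP20} as printed. Let $\top:=\neg(a\land\neg a)$ and
\[
\phi:=\nxt\top\land\neg\nxt a\land\neg\nxt\neg a .
\]
A root with two children of probability $1/2$, exactly one of which satisfies $a$,
is a model of $\phi$.

Each state of $\mathcal A_\phi$ is a propositionally consistent set that contains
every subformula or its negation. As $\phi$ has no probabilistic subformula, each
transition from a state $\mathbf a$ has a single successor $\mathbf a'$, with
$\nxt\psi\in\mathbf a$ iff $\psi\in\mathbf a'$ for every subformula $\nxt\psi$.
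Now $\mathbf a'$ contains $a$ or $\neg a$, so a state with a transition contains
$\nxt a$ or $\nxt\neg a$. An initial state contains $\phi$, and hence has no
transition. Nor is it final, because it contains $\nxt\top$. So $\mathcal A_\phi$ is
empty although $\phi$ is satisfiable.

The reason is that different negated next formulas may need different children as
witnesses, even if no probabilistic formula tells these children apart.
Definition~\ref{def:support} supplies them by keeping all of $R_s$.

\end{document}
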